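# Counting the holes in the optimization landscape of shallow quadratic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shape of the set of weights with which a shallow network fits its training data. The network has quadratic activations and frozen output weights, at least $q$ of each sign. The data are $n$ generic inputs in $\mathbb R^d$ with arbitrary labels. We show that, below an explicit degree $\mu\ge qd-\binom q2-n$, the set of interpolating weights has the homology of a product of spheres, one for each nonzero label. In the same range we compute the homology of every sublevel set of the loss, and find that it does not depend on the inputs. In particular, when $d\ll n\ll d^2$, the global minimizers form a connected set already at width $(2+o(1))n/d$. The value of $\mu$ is optimal for wide networks and optimal up to one for narrow ones.

## 1 Introduction

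### 1.1 Motivation

An over-parameterized network can fit its training set in infinitely many ways. Experiments suggest that the solutions are joined by paths of low loss [12], but little is known about the space they form.

Soltanolkotabi, Javanmard and Lee [22] found a model whose landscape can be analyzed globally. The activation is quadratic, and the output layer is frozen with at least $d$ positive and $d$ negative entries. They proved that all local minima are then global, and that the minimum is zero for generic inputs when $d\le n\le cd^2$. We ask what the set of these minima looks like.

The mixed signs suggest an answer. Fitting one sample confines its vector of pre-activations to a hyperboloid, which is a thickened sphere. If the inputs are linearly independent, these constraints do not interact, and the solution set is a thickened product of $n$ spheres. When $n>d$, however, the pre-activations of each neuron obey $n-d$ linear relations. For $n\gg d$ these remove almost all of the freedom. *How much of the product of spheres survives?*

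We show that all of its homology survives up to a degree that can approach half the number of weights. The statement resembles the Lefschetz hyperplane theorem, although the sets involved are real and not compact.

### 1.2 Problem formulation and models

Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ be the inputs and $y\in\mathbb R^n$ the labels. The output weights $v\in\mathbb R^k$ are fixed and nonzero. Of these, $k_+$ are positive and $k_-$ are negative. Throughout,
$$q:=\min(k_+,k_-)\ge1,\qquad d<n\le\tbinom{d+1}2 .$$
Beyond the upper limit, no quadratic network can fit arbitrary labels.

Put $D=\operatorname{diag}(v)$. For $Z=[z_1,\dots,z_n]\in\mathbb R^{k\times n}$ let $\Phi(Z)=(z_i^TDz_i)_{i\le n}$. The predictions and the loss at hidden weights $W\in\mathbb R^{k\times d}$ are
$$F(W)=\Phi(WX),\qquad \mathcal L(W)=\frac1{2n}\|F(W)-y\|^2 .$$
For a set $U\subset\mathbb R^n$ of acceptable predictions, define
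$$\mathcal W(U)=\{W:F(W)\in U\},\qquad \mathcal Z(U)=\{Z:\Phi(Z)\in U\}.$$
Thus $\mathcal W(y):=\mathcal W(\{y\})$ is the set of interpolating weights. The open ball $U=B_\rho(y)$ gives the sublevel set $\{\mathcal L<\rho^2/2n\}$.

The set $\mathcal Z(U)$ describes a network that chooses the pre-activations of each sample freely. It does not involve $X$. When $X$ has rank $d$, we use $W\mapsto WX$ to identify $\mathcal W(U)$ with the linear section
$$\mathcal Z(U)\cap V,\qquad V:=\{WX:W\in\mathbb R^{k\times d}\}.$$
Homology has integer coefficients unless stated otherwise.

## 2 Main results

We first compare the two sets and derive explicit formulas. We then show that the range of degrees is essentially the best possible.

### 2.1 The landscape in low degrees

Let $h_*$ be the largest integer $h$ with $h\le n-d$ and $\binom{h+1}2<n$. Then $1\le h_*<d$. Define
$$\mu:=\min_{0\le h\le h_*}\Big\{q(d-h)+\tbinom{h+1}2\Big\}-n. \tag{2.1}$$
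Passing from $h-1$ to $h$ changes the expression in braces by $h-q$, so the minimum is attained at $h_0:=\min(q,h_*)$. Consequently
$$\mu\ge qd-\tbinom q2-n,\qquad\text{with equality if }q\le h_* .$$
In the setting $q\ge d$ of [22], we also have $\mu\ge q(d-\sqrt{2n})-d$. With balanced signs and $n\ll d^2$, this is close to $kd/2$.

**Theorem 2.1.** *For almost every $X$ the following holds. If $U\subset\mathbb R^n$ is a nonempty open convex set or a single point, then*
$$H_j\big(\mathcal Z(U),\mathcal W(U)\big)=0\qquad\text{for all }j\le\mu .$$
*Equivalently, $W\mapsto WX$ induces an isomorphism $H_j(\mathcal W(U))\to H_j(\mathcal Z(U))$ for $j<\mu$ and a surjection for $j=\mu$.*

In these degrees the samples behave as if they were linearly independent. One set of inputs of full measure serves all labels. The theorem also covers the strict sublevel sets of every convex function of the predictions. For the squared loss the groups can be listed.

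**Theorem 2.2.** *Let $X$ be as in Theorem 2.1 and let $y$ be arbitrary. Put $k_i=k_+$ if $y_i>0$ and $k_i=k_-$ if $y_i<0$. For every $j<\mu$ the following hold.*

* **Global minimizers.** *We have*
$$H_j(\mathcal W(y))\cong H_j\Big(\prod_{i:\,y_i\ne0}\mathbb S^{k_i-1}\Big).$$
* **Sublevel sets.** *Order the samples so that $|y_1|\ge\dots\ge|y_n|$, and let $a>0$. The reduced group $\widetilde H_j(\{\mathcal L<a\})$ is free. Its rank is the number of pairs $(J,B)$ with $\emptyset\ne J\subset\{i:y_i\neq0\}$ and $B\subset J\setminus\{\max J\}$ such that*
$$|B|+\sum_{i\in J}(k_i-1)=j,\qquad \sum_{i\in B}y_i^2<2na\le y_{\max J}^2+\sum_{i\in B}y_i^2 .$$

The second formula counts the holes of each dimension below $\mu$ at every level of the loss. The first shows that even a very small network has many. Take four neurons of each sign and $n=2d$ nonzero labels, with $d\ge6$. Then $\mu=2d-6$. Below this degree, the Betti numbers of $\mathcal W(y)$ are $\binom{2d}{s}$ in degree $3s$ and zero otherwise. Their sum grows exponentially with $d$ at width eight.

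Degree zero gives mode connectivity.

**Corollary 2.3.** *Suppose $q\ge2$ and $\mu\ge1$; the latter holds whenever $n<qd-\binom q2$. Then for almost every $X$ and every $y$, the set $\mathcal W(y)$ and all the sets $\{\mathcal L<a\}$ with $a>0$ are nonempty and path connected.*

For $d\ll n\ll d^2$ and balanced signs, this requires only $kd=(2+o(1))n$ weights. A network with fewer than $n$ weights cannot fit generic labels at all.

### 2.2 Sharpness of the range

**Theorem 2.4.** *Suppose $\mu\ge-1$. There is a nonempty open set of inputs, of full measure if $n>\binom{h_0+1}2+d-h_0$, such that almost every $X$ in it has the following properties.*

1. *If $q\ge h_*$, then $H_{\mu+1}(\mathcal Z(y),\mathcal W(y))\ne0$ for all $y$ in a nonempty open set.*
2. *For any $q$, there is an open ball $U$ with $H_j(\mathcal Z(U),\mathcal W(U))\neq0$ for $j=\mu+1$ or $j=\mu+2$.*

So Theorem 2.1 is optimal when $q\ge h_*$, which includes all networks with $d$ output weights of each sign. For $q<h_*$ we leave a gap of one degree.

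The second part also limits Corollary 2.3. Let $3\le q<d$ and $n=qd-\binom q2+1$, so that $\mu=-1$. The sets $\mathcal Z(B_\rho(y))$ are connected and have $H_1=0$, by Section 5.5. Hence some set $\{\mathcal L<a\}$ with $a>0$ is empty or disconnected. For these $q$, the number of samples in the corollary can be raised by at most one.

## 3 Related work

Most results on quadratic networks concern local minima. Du and Lee [10] show that $\binom{k+1}2>n$ suffices for a benign landscape after adding weight decay and a random perturbation. Venturi, Bandeira and Bruna [23] exclude spurious valleys for $k\ge 2d+1$ when both layers are trained. Arjevani et al. [3] classify the critical points and their Hessian signatures for the Gaussian population loss. These works do not compute the homology of the empirical solution set.

For other activations, Freeman and Bruna [11] prove approximate connectivity of sublevel sets as the width grows. Nguyen [19] proves exact connectivity when one layer has more neurons than there are samples. Corollary 2.3 is restricted to quadratic activations, but its width is smaller than $n$ by a factor of order $d$.

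Beyond connectivity, Cooper [7] shows that the interpolating weights generically form a manifold and finds its dimension. Şimşek et al. [21] describe the minimizers of a teacher–student population loss. Bucarelli et al. [6] give upper bounds on Betti numbers of sublevel sets. Nurisso, Leroy and Vaccarino [20] compute the homology of the invariant sets of gradient flow for ReLU networks; those are products of quadrics, one per neuron, and do not depend on the data. We know of no earlier exact computation of the higher homology of the interpolating set of a nonlinear network on generic data with $n>d$.

Our main tool is due to Agrachev [1] and was developed by Agrachev and Lerario [2], who also treat hyperplane sections. It recovers the homology of a system of quadratic constraints from the indices of their linear combinations. Lerario and Lundberg [17] apply it to random intersections of quadrics. Our system is far from generic, because each matrix $x_ix_i^T$ has rank one. The new observation is that all the excess degeneracy comes from sparse combinations, and that these contribute identically to $\mathcal W(U)$ and $\mathcal Z(U)$.

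Section 5.5 is a standard computation with polyhedral products [4]. Appendix B adapts arguments of Łojasiewicz [18] and Kurdyka [16]. Related gradient inequalities at infinity appear in [8], and bounded trajectories are used to study non-coercive landscapes in [15].

## 4 Preliminaries and notations

### 4.1 Notations

Rescaling the rows of $W$ and $Z$, we assume $v\in\{\pm1\}^k$. Matrix norms are Frobenius norms, and $\mathbb S$ is the unit sphere of $\mathbb R^n$. For a *multiplier* $c\in\mathbb R^n$, put
$$S(c)=\sum_ic_ix_ix_i^T,\qquad Q_c(Z)=\langle c,\Phi(Z)\rangle=\sum_ic_i\,z_i^TDz_i .$$
If $w_1,\dots,w_k$ are the rows of $W$, then
$$Q_c(WX)=\sum_\ell v_\ell\,w_\ell^TS(c)w_\ell. \tag{4.1}$$
Call $c$ *sparse* if it has at most $d$ nonzero entries. Let $\Sigma_{\rm sp}\subset\mathbb S$ be the closed set of sparse unit vectors, and let
$$\Sigma_h=\{c\in\mathbb S\setminus\Sigma_{\rm sp}:\dim\ker S(c)=h\}.$$

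### 4.2 Properties of generic inputs

The next two lemmas are proved in Appendix A. The first refines the fact, proved in [22], that $S(c)\ne0$ for $c\neq0$.

**Lemma 4.1.** *For almost every $X$, any $d$ inputs are linearly independent, and each $\Sigma_h$ is empty or a submanifold of $\mathbb S$ of dimension $n-1-\binom{h+1}2$. It is empty for $h>h_*$.*

**Lemma 4.2.** *For almost every $X$ the following holds. Suppose $F(W)=0$ and $W^TDW\ne0$. Let $u_1,\dots,u_n\in\mathbb R^k$ be nonzero, with $u_i$ parallel to $Wx_i$ whenever $Wx_i\ne0$. Then the matrices $u_ix_i^T$ are linearly independent.*

In Sections 5 and 6 we take $X$ to satisfy both lemmas.

### 4.3 Useful facts from topology

We write $H_c^*$ for sheaf cohomology with compact supports of a locally compact space. Coefficients are $\mathbb Z$ or $\mathbb Z/2$, and manifolds must be oriented in the first case. We use the following facts; see [9, Chapter VIII] and [14].

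**(T1) Duality.** If $K$ is closed in an $m$-manifold $Y$, cap product with the fundamental class gives $H_c^{m-j}(K)\cong H_j(Y,Y\setminus K)$. This is compatible with restriction to closed subsets of $K$ and, up to sign, with cross products.

**(T2) Closed subsets.** If $K$ is closed in $Y$, there is an exact sequence
$$\cdots\to H_c^i(Y\setminus K)\to H_c^i(Y)\to H_c^i(K)\to H_c^{i+1}(Y\setminus K)\to\cdots$$

**(T3) Fibers.** Let $\pi:Y\to A$ be continuous. The Leray spectral sequence with compact supports has three consequences.

* If $\pi$ is proper with nonempty contractible fibers, then $\pi^*$ is an isomorphism on $H_c^*$.
* If every fiber has $H_c^*=0$, then $H_c^*(Y)=0$.
* If $A$ is locally closed in an $a$-manifold and every fiber has $H^i_c=0$ for $i>b$, then $H_c^i(Y)=0$ for $i>a+b$.

We apply duality to linear sections as follows. Let $Z_V$ be the orthogonal projection of $Z$ onto $V$, and let $[Z,Z_V]$ be the segment joining them.

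**Lemma 4.3.** *Let $A$ be an $a$-manifold and let $O\subset A\times\mathbb R^{k\times n}$ be open. Put*
$$O^V=O\cap(A\times V),\qquad O^\sharp=\{(c,Z)\in O:\{c\}\times[Z,Z_V]\not\subset O\}.$$
*Then $H_j(O,O^V)\cong H_c^{kn+a-j}(O^\sharp)$.*

*Proof.* The set $O\setminus O^\sharp$ is open, and it deformation retracts onto $O^V$ along the segments. Apply (T1) in the manifold $O$. ∎

## 5 Proof of the low-degree results

For a locally closed set $A\subset\mathbb S$, define
$$\mathcal D_A=\{(c,Z):c\in A,\ Q_c(Z)<0,\ Q_c\ge0\text{ at some point of }[Z,Z_V]\}.$$
The proof of Theorem 2.1 has four steps.

1. We identify the relative homology with the cohomology of one of the spaces $\mathcal D_A$.
2. We compute the contribution of a single multiplier. It vanishes if the multiplier is sparse.
3. We bound the contribution of the remaining multipliers by a dimension count.
4. We pass from small balls to points.

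### 5.1 Passing to multipliers

**Lemma 5.1.** *Let $U$ be nonempty, open and convex, and let $C=\{c\in\mathbb S:\langle c,u\rangle\le0\text{ for all }u\in U\}$. Then*
$$H_j(\mathcal Z(U),\mathcal W(U))\cong H_c^{kn-j}(\mathcal D_C).$$

*Proof.* We first reduce to a cone. The open convex cone $U'=\{tu:t>0,\ u\in U\}$ has the same set $C$. For $Z\in\mathcal Z(U')$, the numbers $t>0$ with $tZ\in\mathcal Z(U)$ form a nonempty interval, and each of them also works for nearby $Z$. A partition of unity gives a continuous choice $t(Z)$. Interpolating between $1$ and $t(Z)$ shows that $Z\mapsto t(Z)Z$ is a homotopy inverse to the inclusion $(\mathcal Z(U),\mathcal W(U))\subset(\mathcal Z(U'),\mathcal W(U'))$.

So assume $U=U'$. By separation, $u\in U$ if and only if $\langle c,u\rangle<0$ for all $c\in C$. Consider the open set
$$O=\{(c,Z)\in\mathbb S\times\mathbb R^{k\times n}:c\notin C\text{ or }Q_c(Z)<0\}.$$
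It contains $\mathbb S\times\mathcal Z(U)$, and $O^\sharp=\mathcal D_C$.

Let $E$ be either $V$ or $\mathbb R^{k\times n}$. Put $K=E\setminus\mathcal Z(U)$ and $K'=(\mathbb S\times E)\setminus O$. The projection $K'\to K$ is proper, and its fiber over $Z$ is
$$\{c\in C:\langle c,\Phi(Z)\rangle\ge0\}.$$
This fiber is nonempty because $\Phi(Z)\notin U$. It consists of the unit vectors of a closed convex cone, which contains no line because $U$ is open. Hence it is contractible, and $H_c^*(K)\to H_c^*(K')$ is an isomorphism by (T3).

This map is the pullback $\alpha\mapsto1\times\alpha$ to $\mathbb S\times K$, followed by restriction to $K'$. Under (T1) it becomes, up to sign, the cross product with the fundamental class of $\mathbb S$:
$$[\mathbb S]\times\,\cdot\ :\ H_j\big(E,E\cap\mathcal Z(U)\big)\xrightarrow{\ \cong\ }H_{j+n-1}\big(\mathbb S\times E,(\mathbb S\times E)\cap O\big).$$
When $E=V$, we may replace the first space of each pair by $\mathbb R^{k\times n}$ and $\mathbb S\times\mathbb R^{k\times n}$, since $V$ is a deformation retract of $\mathbb R^{k\times n}$.

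The cross product maps the exact sequence of the triple $(\mathbb R^{k\times n},\mathcal Z(U),\mathcal W(U))$ to that of $(\mathbb S\times\mathbb R^{k\times n},O,O^V)$, commuting up to sign. By the five lemma,
$$H_j(\mathcal Z(U),\mathcal W(U))\cong H_{j+n-1}(O,O^V).$$
Lemma 4.3 with $A=\mathbb S$ finishes the proof. ∎

### 5.2 A single multiplier

**Lemma 5.2.** *If $c\in\Sigma_{\rm sp}$, then $H_c^*(\mathcal D_{\{c\}})=0$. If $c\in\Sigma_h$, then $H_c^i(\mathcal D_{\{c\}})=0$ for $i>kn-q(d-h)$.*

*Proof.* Let $\nu$ and $\tilde\nu$ be the negative indices of $Q_c$ on $V$ and on $\mathbb R^{k\times n}$. Write $n_\pm$ for the number of positive or negative eigenvalues. By (4.1),
$$\nu=k_-n_+(S(c))+k_+n_-(S(c)),\qquad\tilde\nu=k_-n_+(\operatorname{diag}c)+k_+n_-(\operatorname{diag}c). \tag{5.1}$$

The set where a quadratic form is negative deformation retracts onto the unit sphere of any maximal negative definite subspace. Choose such a subspace of $V$ and extend it to one of $\mathbb R^{k\times n}$. Lemma 4.3, with $A$ a point, gives
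$$H_c^{kn-j}(\mathcal D_{\{c\}})\cong H_j(\mathbb S^{\tilde\nu-1},\mathbb S^{\nu-1}).$$
The right side vanishes for $j<\nu$, and for all $j$ if $\nu=\tilde\nu$.

If $c$ is sparse, the inputs in its support are independent. Sylvester's law of inertia then gives $\nu=\tilde\nu$. If $c\in\Sigma_h$, then $\nu\ge q\operatorname{rank}S(c)=q(d-h)$. ∎

The last inequality is where output weights of both signs are needed.

### 5.3 Counting dimensions

**Lemma 5.3.** *For every locally closed $A\subset\mathbb S$, we have $H_c^i(\mathcal D_A)=0$ for $i\ge kn-\mu$.*

*Proof.* By Lemma 5.2 and (T3), the part of $\mathcal D_A$ over $\Sigma_{\rm sp}$ has no cohomology. By Lemmas 4.1 and 5.2 and (T3), the part over $\Sigma_h$ has none above degree
$$\Big(n-1-\tbinom{h+1}2\Big)+\big(kn-q(d-h)\big).$$
Only $h\le h_*$ occurs, so this degree is at most $kn-\mu-1$ by (2.1). The sets $\Sigma_{\rm sp}\cup\bigcup_{h'\ge h}\Sigma_{h'}$ are closed, and (T2) assembles the parts. ∎

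Lemmas 5.1 and 5.3 prove Theorem 2.1 for open convex $U$.

### 5.4 From balls to points

The loss is not coercive, so a low sublevel set could have pieces far from $\mathcal W(y)$. The next proposition, proved in Appendix B, shows that they cannot affect the topology.

**Proposition 5.4.** *Suppose the conclusion of Lemma 4.2 holds for $X$. Then for every $y$ and all sufficiently small $\rho>0$, the set $\mathcal W(B_\rho(y))$ deformation retracts onto $\mathcal W(y)$. In particular, it is empty if $\mathcal W(y)$ is empty.*

The proof does not use $n>d$, and the hypothesis holds trivially for the input matrix $I_n$. So the same conclusion holds for $\mathcal Z$. For small $\rho$ we obtain
$$H_*(\mathcal Z(y),\mathcal W(y))\cong H_*\big(\mathcal Z(B_\rho(y)),\mathcal W(B_\rho(y))\big). \tag{5.2}$$
This completes the proof of Theorem 2.1. ∎

### 5.5 Proof of Theorem 2.2 and Corollary 2.3

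It remains to compute the homology on the free side. The set $\mathcal Z(y)$ is the product of the quadrics $\{z:z^TDz=y_i\}$. Such a quadric is homeomorphic to $\mathbb S^{k_i-1}\times\mathbb R^{k-k_i}$ if $y_i\ne0$, and is a contractible cone if $y_i=0$. This proves the first formula.

**Reduction to a cell complex.** Put $\rho^2=2na$. Call a set $B$ of indices with nonzero labels *light* if $\sum_{i\in B}y_i^2<\rho^2$.

We deform each column $z=(z_+,z_-)$, split according to the signs of $v$, without increasing $|z^TDz-y_i|$. If $y_i=0$, scale $z$ to zero. If $y_i>0$, let $t$ decrease from $1$ to $0$, replace $z_-$ by $tz_-$, and shrink $z_+$ to squared length
$$\max\big(\|z_+\|^2-(1-t^2)\|z_-\|^2,\ 0\big).$$
Then push $z_+$ radially into the closed ball of radius $\sqrt{y_i}$. The case $y_i<0$ is symmetric. After rescaling, $\mathcal Z(B_\rho(y))$ has been retracted onto
$$T=\Big\{\zeta\in\prod_{y_i\ne0}\mathbb B^{k_i}:\ \sum_iy_i^2(1-\|\zeta_i\|^2)^2<\rho^2\Big\},$$
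where $\mathbb B^m$ is the closed unit ball.

Let $T_0\subset T$ be the set of $\zeta$ for which $\{i:\|\zeta_i\|<1\}$ is light. Multiply each $\zeta_i$ by $\lambda\ge1$, stopping at the unit sphere. This homotopy preserves $T$ and $T_0$, and for large $\lambda$ it carries any given compact subset of $T$ into $T_0$. Hence $H_*(T)\cong H_*(T_0)$.

**The cellular homology.** Give $\mathbb B^{k_i}$ a base point, a cell $\alpha_i$ of dimension $k_i-1$, and a cell $\beta_i$ with $\partial\beta_i=\alpha_i$. If $k_i=1$, let $\alpha_i$ denote the difference of the two endpoints. The chain complex of $T_0$ has one generator for each pair $B\subset J$ with $B$ light. This generator is the product of $\beta_i$ over $B$, of $\alpha_i$ over $J\setminus B$, and of base points elsewhere. Its degree is $|B|+\sum_{i\in J}(k_i-1)$.

The boundary keeps $J$ fixed and deletes one element of $B$ at a time, with signs. So the complex splits according to $J$, and $J=\emptyset$ gives the base point.

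Fix $J\neq\emptyset$ and let $m=\max J$. Call a light set $B\subset J$ *critical* if $B\cup\{m\}$ is not light. Since $|y_m|$ is smallest on $J$, critical sets are maximal among the light subsets of $J$. The other light sets therefore span a subcomplex. It is acyclic, because its generators cancel in pairs $B\cup\{m\}$ and $B\setminus\{m\}$. The quotient has zero differential, since no critical set contains another.

Thus the reduced homology of $\mathcal Z(B_\rho(y))$ is free on the critical pairs, in all degrees. This is the second formula.

Every generator has degree at least $q-1$. For $q\ge2$ the sets $\mathcal Z(y)$ and $\mathcal Z(B_\rho(y))$ are therefore nonempty and path connected. Corollary 2.3 is the case $j=0$ of Theorem 2.1. ∎

## 6 Proof of the sharpness result

Changing the signs of $v$ and $y$ if necessary, assume $k_-=q$. Write $h=h_0$. By (5.1), the estimate on $\nu$ in Lemma 5.2 is an equality when $S(c)\succeq0$. The following lemma, proved in Appendix C, supplies such multipliers.

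**Lemma 6.1.** *Suppose $\mu\ge-1$. For all $X$ in a nonempty open set there is $c_0\in\mathbb S$ without zero entries such that*

* *$S(c_0)\succeq0$, and $R=\ker S(c_0)$ has dimension $h$;*
* *the only vectors $c$ with $S(c)R=0$ are the multiples of $c_0$.*

*The open set can be taken to have full measure if $n>\binom{h+1}2+d-h$.*

Fix such an $X$ that also satisfies Lemmas 4.1 and 4.2. Let
$$\mathcal P=\{c\in\mathbb S:S(c)\succeq0\},\qquad\mathcal P_h=\mathcal P\cap\Sigma_h .$$
The set $\mathcal P$ is compact, and $\operatorname{tr}S(c)>0$ on it. The set $\mathcal P_h$ is a union of components of the manifold $\Sigma_h$, and it contains $c_0$. Write
$$G^i(A)=H_c^i(\mathcal D_A;\mathbb Z/2),\qquad\tau=kn-\mu-1 .$$

**Lemma 6.2.** *Suppose a nonempty open subset $A$ of $\mathcal P_h$ is closed in a locally closed set $A'\subset\mathbb S$. Then $G^\tau(A')\ne0$.*

*Proof.* By Lemma 5.3 and (T2), the restriction $G^\tau(A')\to G^\tau(A)$ is onto. It suffices to show that $G^\tau(A)\neq0$.

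On $A$ we have $\nu=q(d-h)=\dim A+\mu+1$ and $\tilde\nu>qd>\nu$. Let $O=\{(c,Z):c\in A,\ Q_c(Z)<0\}$. Lemma 4.3 gives
$$G^\tau(A)\cong H_\nu(O,O^V;\mathbb Z/2).$$

Let $N_c\subset V$ be the sum of the negative eigenspaces of $Q_c|_V$. The rank of this form is constant on $A$, so $N_c$ depends smoothly on $c$. Therefore $\{(c,Z)\in O:Z\perp N_c\}$ is a closed submanifold of $O$ of codimension $\nu$. It misses $O^V$, because $Q_c\ge0$ on $V\cap N_c^\perp$.

Fix $c\in A$ and extend $N_c$ to a negative definite subspace of dimension $\nu+1$. In its unit sphere, take a hemisphere bounded by the unit sphere of $N_c$. This is a relative $\nu$-cycle of $(O,O^V)$. It meets the submanifold transversally, and only at its pole. The intersection number is one, so its class is nonzero. ∎

*Proof of Theorem 2.4.* For $U=B_\rho(y)$, the set $C$ of Lemma 5.1 is the cap
$$C_\rho=\{c\in\mathbb S:-\langle c,y\rangle\ge\rho\}.$$

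**Part 1.** Here $h=h_*$. Take any $y$ with $\langle c,y\rangle<0$ for all $c\in\mathcal P$. These labels form an open set, which contains $y_i=-\|x_i\|^2$. For small $\rho$ we have $\mathcal P\subset C_\rho$.

No non-sparse multiplier has a kernel of dimension greater than $h$. Hence $\mathcal P_h$ is closed in $C_\rho\setminus\Sigma_{\rm sp}$. Sparse multipliers contribute nothing, so Lemma 6.2 gives
$$G^\tau(C_\rho)\cong G^\tau(C_\rho\setminus\Sigma_{\rm sp})\ne0 .$$
By Lemma 5.1 and (5.2), $H_{\mu+1}(\mathcal Z(y),\mathcal W(y);\mathbb Z/2)\ne0$. The integral group in degree $\mu$ vanishes, so by universal coefficients the integral group in degree $\mu+1$ does not.

**Part 2.** Let $\Pi_R$ be the orthogonal projection onto $R$. On $\mathcal P$, the function $\operatorname{tr}(\Pi_RS(c))$ is nonnegative and vanishes only at $c_0$. By compactness there is $\rho_1>0$ such that every $c\in\mathcal P$ with $\operatorname{tr}(\Pi_RS(c))<\rho_1$ has no zero entry and satisfies $\dim\ker S(c)\le h$.

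Choose $\epsilon>0$ with $\epsilon\operatorname{tr}S(c_0)<\rho_1$, and set $y_i=-x_i^T(\Pi_R+\epsilon I)x_i$. Then
$$-\langle c,y\rangle=\operatorname{tr}(\Pi_RS(c))+\epsilon\operatorname{tr}S(c).$$
Choose $0<\rho_2<\rho_1$ with $\mathcal P\subset C_{\rho_2}$.

The set $A=\mathcal P_h\setminus C_{\rho_1}$ is open in $\mathcal P_h$ and contains $c_0$. It equals $\{c\in\mathcal P\setminus C_{\rho_1}:\dim\ker S(c)\ge h\}$, so it is closed in $C_{\rho_2}\setminus C_{\rho_1}$. By Lemma 6.2, the middle term of the exact sequence
$$G^{\tau-1}(C_{\rho_1})\to G^\tau(C_{\rho_2}\setminus C_{\rho_1})\to G^\tau(C_{\rho_2})$$
is nonzero. Hence one of the outer terms is nonzero. By Lemma 5.1, the relative homology mod 2 is nonzero in degree $\mu+2$ for $B_{\rho_1}(y)$, or in degree $\mu+1$ for $B_{\rho_2}(y)$. Universal coefficients and Theorem 2.1 give the integral statement. ∎

## A Proof of preliminary lemmas

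We use parametric transversality [13, Chapter 3]. If a smooth map $g(p,\xi)$ is a submersion, then for almost every $p$ the map $g(p,\cdot)$ is transverse to a given submanifold.

### A.1 Proof of Lemma 4.1

Almost surely, any $d$ inputs are independent. Consider $(X,c)\mapsto S(c)$ on the open set where $X$ has this property and $c$ is not sparse. If a symmetric matrix $B$ is orthogonal to all derivatives in $X$, then $c_iBx_i=0$ for all $i$, and so $B=0$. Hence the map is a submersion.

Symmetric matrices with an $h$-dimensional kernel form a submanifold of codimension $\binom{h+1}2$. For almost every $X$, its preimage among non-sparse $c$ is a submanifold of the same codimension. This preimage is a cone, so it meets $\mathbb S$ transversally. This gives the dimension of $\Sigma_h$, and shows that $\Sigma_h$ is empty unless $\binom{h+1}2<n$.

Finally, suppose $c$ has $s>d$ nonzero entries. Sylvester's rank inequality gives $\operatorname{rank}S(c)\ge2d-s$. Thus $h\le s-d\le n-d$. ∎

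### A.2 Proof of Lemma 4.2

Write $M=W^TDW$. If $M\ne0$, the set $I=\{i:Wx_i=0\}$ has fewer than $d$ elements. Fix such a set $I$ and independent inputs $(x_i)_{i\in I}$. Let $\Pi$ be the projection onto their orthogonal complement.

Consider the pairs $\big((x_j)_{j\notin I},W\big)$ for which any $d$ inputs are independent, $M\ne0$, and $Wx_i=0$ exactly for $i\in I$. They form an open subset of a vector space. We claim that $g=(x_j^TMx_j)_{j\notin I}$ is a submersion there.

Suppose $c$, supported outside $I$, annihilates the derivative of $g$. Differentiating in $x_j$ and in $W$ gives
$$c_jMx_j=0\quad(j\notin I),\qquad\sum_{j\notin I}c_j\,Wx_j(\Pi x_j)^T=0 .$$
By the first identity, $M$ kills all inputs indexed by $I\cup\operatorname{supp}c$. This set therefore has fewer than $d$ elements, so the vectors $\Pi x_j$ with $j\in\operatorname{supp}c$ are independent. The second identity now forces $c=0$.

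By transversality and Fubini's theorem, for almost every $X$ zero is a regular value of $W\mapsto g$, for every $I$. For $W$ as in the lemma, this says that the matrices $Wx_j(\Pi x_j)^T$, $j\notin I$, are independent.

Now suppose $\sum_ia_iu_ix_i^T=0$. Multiplying on the right by $\Pi$ gives $a_j=0$ for $j\notin I$. Independence of $(x_i)_{i\in I}$ gives the rest. ∎

## B Proof of Proposition 5.4

The retraction will be the gradient flow of $\mathcal L$. With $r=F(W)-y$, we have
$$\nabla\mathcal L(W)=\frac2nD\sum_ir_i\,Wx_ix_i^T,\qquad\langle\nabla\mathcal L(W),W\rangle=\frac2n\sum_ir_iF_i(W).$$

**Step 1: far away, the gradient is almost orthogonal to $W$.** We claim that along any sequence with $\|W\|\to\infty$ and $\mathcal L(W)$ bounded,
$$|\langle\nabla\mathcal L(W),W\rangle|=o\big(\|\nabla\mathcal L(W)\|\,\|W\|\big). \tag{B.1}$$
It suffices to prove this along a subsequence of any such sequence. Write $Wx_i=\|Wx_i\|u_i$ with unit vectors $u_i$. We may assume that $W/\|W\|\to\widehat W$ and $u_i\to\widehat u_i$. Then $F(\widehat W)=0$.

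*Case I: $\widehat W^TD\widehat W\ne0$.* By Lemma 4.2, the matrices $\widehat u_ix_i^T$ are independent. So for some $\delta>0$, eventually
$$\|\nabla\mathcal L(W)\|\ge\delta\sum_i|r_i|\,\|Wx_i\| .$$
Since $F_i(W)$ is bounded and $|F_i(W)|\le\|Wx_i\|^2$, we have $|F_i(W)|=O(\|Wx_i\|)$. Therefore $|\langle\nabla\mathcal L,W\rangle|=O(\|\nabla\mathcal L\|)$, which implies (B.1).

*Case II: $\widehat W^TD\widehat W=0$.* Let $P$ be the orthogonal projection onto the column space of $\widehat W$, and put $\Xi=P-DPD$. Since $PD\widehat W=0$, we have $\Xi\widehat W=\widehat W$. The matrix $D\Xi=DP-PD$ is skew-symmetric, so $\langle\nabla\mathcal L(W),\Xi W\rangle=0$ for every $W$. Hence
$$\langle\nabla\mathcal L,W\rangle=\langle\nabla\mathcal L,W-\Xi W\rangle,\qquad\|W-\Xi W\|=o(\|W\|).$$
This again gives (B.1).

**Step 2: trajectories are bounded.** A solution of $\dot W=-\nabla\mathcal L(W)$ exists for all $t\geq0$, since its length up to time $t$ is at most $\sqrt{t\mathcal L(W(0))}$. Assume it is not constant, and let $\ell$ be the limit of its loss.

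We use standard facts on semialgebraic functions [5]. A polynomial has finitely many critical values. So for small $s>0$ we can define the semialgebraic function
$$\psi(s)=\sup_{\mathcal L(W)=\ell+s}g(W)\in[0,\infty],\qquad g(W)=\frac{|\langle\nabla\mathcal L,W\rangle|}{(1+\|W\|^2)\|\nabla\mathcal L\|^2}.$$

We claim that $s\psi(s)\to0$ as $s\downarrow0$. Otherwise, semialgebraic choice gives $\delta>0$ and a semialgebraic curve $\gamma$ with $\mathcal L(\gamma(s))=\ell+s$ and $s\,g(\gamma(s))>\delta$ for all small $s$. Differentiating the first identity gives $1\le\|\nabla\mathcal L(\gamma)\|\,\|\gamma'\|$. Hence
$$s\,g(\gamma)\le\frac{|\langle\nabla\mathcal L(\gamma),\gamma\rangle|}{\|\nabla\mathcal L(\gamma)\|}\cdot\frac{s\|\gamma'\|}{1+\|\gamma\|^2}.$$
Expand $\gamma$ in a Puiseux series at zero. If $\gamma$ is bounded, then $s\|\gamma'\|\to0$. If it is unbounded, then $s\|\gamma'\|=O(\|\gamma\|)$, while the first factor is $o(\|\gamma\|)$ by (B.1). In both cases the right side tends to zero, a contradiction.

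Being semialgebraic, $s\psi(s)$ is $O(s^\epsilon)$ for some $\epsilon>0$. So $\psi$ is integrable at zero. With $s(t)=\mathcal L(W(t))-\ell$, for large $t$ we have
$$\frac{d}{dt}\,\tfrac12\log(1+\|W\|^2)\le g(W)\|\nabla\mathcal L\|^2\le-\psi(s)\,\dot s .$$
Integrating shows that the trajectory is bounded.

**Step 3: the retraction.** By Łojasiewicz's theorem [18], every trajectory now converges to a critical point. Take $\rho^2/2n$ smaller than all positive critical values. Then every trajectory starting in $\mathcal W(B_\rho(y))$ stays in that set and converges to a point of $\mathcal W(y)$.

Near any point of $\mathcal W(y)$, the Łojasiewicz inequality gives $\|\nabla\mathcal L\|\ge\mathcal L^\theta$ for some $\theta<1$. A trajectory starting sufficiently close to that point therefore has length at most $\mathcal L(W(0))^{1-\theta}/(1-\theta)$. Together with continuity of the flow at finite times, this shows that the flow extends continuously to $t=\infty$. The extension is the required deformation retraction. ∎

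## C Proof of Lemma 6.1

We have $1\le h<d$ and $n\ge d+h$. Put $m=n-\binom{h+1}2-1\ge0$. We first check that $m\le h(d-h)$. One of three cases applies.

* If $h=q$, this is the assumption $\mu\ge-1$.
* If $n\le\binom{h+2}2$, then $m\le h$.
* If $h=n-d$, then $h(d-h)-m=(h-1)\big(d-\frac{h+2}2\big)\ge0$.

Call $X$ *admissible* if it has a multiplier as in the lemma and, in addition, the matrices $\Pi_Rx_ix_i^T\Pi_R$ span the symmetric matrices on $R$. This extra condition says that $c\mapsto S(c)$ is transverse at $c_0$ to the matrices of rank $d-h$. So the multiplier persists under small changes of $X$, and so do its other properties. Admissible inputs thus form an open semialgebraic set.

### C.1 An admissible input

Let $Y$ consist of the first $h$ rows of $X$, and $Y'$ of the remaining rows. Take as columns of $Y$:

* the vectors $e_a$ and $e_a-e_b$ $(a<b)$ of $\mathbb R^h$, whose outer products form a basis of the symmetric matrices;
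* one distinguished copy of the all-ones vector $\mathbf 1$;
* $m$ further vectors, arranged in at most $d-h$ groups, each group consisting of the indicator vectors of the blocks of a partition of $\{1,\dots,h\}$.

The last choice is possible because a group can have any size from $1$ to $h$.

Set $c=1$ on the last two kinds of columns, and let $\Gamma$ be the sum of their outer products. All entries of $\Gamma$ are positive. Set $c=\Gamma_{ab}$ on $e_a-e_b$ and $c=-\sum_b\Gamma_{ab}$ on $e_a$. Then $Y\operatorname{diag}(c)Y^T=0$, and $c$ has $n-h$ positive and $h$ negative entries.

The row space of $Y$ is thus a maximal isotropic subspace for $\operatorname{diag}(c)$. On $\Lambda=\ker(Y\operatorname{diag}(c))$, this form is therefore positive semidefinite of rank $n-2h\ge d-h$. Choose the rows of $Y'$ generically in $\Lambda$. Then $S(c)\succeq0$, its kernel is $R=\mathbb R^h\times\{0\}$, and the spanning condition holds.

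It remains to show that $Y\operatorname{diag}(c')X^T=0$ forces $c'\in\mathbb Rc$. This is a Zariski open condition on $Y'\in\Lambda^{d-h}$, so one example suffices. For each group, take a row equal to $1$ on that group, $-1$ on the distinguished column, and $0$ elsewhere. These rows lie in $\Lambda$. Let any other rows be zero.

The equation $Y\operatorname{diag}(c')Y'^T=0$ then says that, on every group, $c'$ equals its value on the distinguished column. The equation $Y\operatorname{diag}(c')Y^T=0$ determines the remaining entries. Hence $c'\in\mathbb Rc$.

### C.2 Density

Assume $n>\binom{h+1}2+d-h$, and let $X$ be generic. Let $c_1$ be the indicator vector of the first $d-h$ samples. Project the other inputs onto $\ker S(c_1)$. This gives more than $\binom{h+1}2$ generic vectors of an $h$-dimensional space. Their outer products span the symmetric matrices, and they satisfy a linear relation $b$ with no zero coefficient.

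So $\{c:\operatorname{rank}S(c)=d-h\}$ is a manifold near $c_1$, and $b$, extended by zeros, is tangent to it. Moving along a curve in this direction gives $c$ without zero entries such that $S(c)\succeq0$ has an $h$-dimensional kernel. Rotate coordinates so that the kernel is $\mathbb R^h\times\{0\}$.

Now $X$ is a real point of the complex variety
$$\mathcal V_c=\{X\in\mathbb C^{d\times n}:\operatorname{rank}Y=h,\ Y\operatorname{diag}(c)X^T=0\}.$$
This is a vector bundle over the isotropic $h$-frames of $\operatorname{diag}(c)$. Since $n>2h$, Witt's theorem shows that the connected group $SO(n,\mathbb C)$ acts transitively on those frames. Hence $\mathcal V_c$ is smooth and irreducible.

The spanning condition and the uniqueness of $c$ are Zariski open on $\mathcal V_c$. They hold at the example of Section C.1, once its columns are multiplied by suitable nonzero complex numbers. They therefore hold on a dense subset of the real points of $\mathcal V_c$. At real points close to $X$, the matrix $S(c)$ is still positive semidefinite of rank $d-h$.

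Thus admissible inputs are dense. A dense semialgebraic set has full measure. ∎
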